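\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Gradient descent can erase a random shift,\\ and the noise of SGD can restore it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random shift of Gaussian inputs lowers the information exponent of every single-index target to one. The student is shifted too, by an offset that training can change. We ask whether training keeps the shift. For the square loss it often does not: the offset is driven to a point where the link is hard again, and gradient flow gains nothing. We show that the sampling noise of plain online SGD can restore the benefit, and that the obstruction to this is a mirror symmetry of the link. For the Hermite link of degree $k$ and most shifts, SGD with small steps learns from $\tilde O(d)$ samples if $k$ is odd, and needs $\tilde\Theta(d^{k-1})$ samples if $k\ge6$ is even. At $k=4$ the exponent jumps from $3$ to $1$ at an explicit size of the shift. For an arbitrary link of polynomial growth, if the offset settles anywhere other than at a center of symmetry, then $d$ samples and a periodic step size give an overlap of $1/\mathrm{polylog}(d)$ with the signal.
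\end{abstract}

\section{Introduction}
In a single-index model the label of $x\in\bR^d$ is $y=f(\ip{w^*}{x})+\zeta$, where $w^*$ is an unknown unit vector and $\zeta$ is noise. The simplest way to estimate $w^*$ is to train a student $f(\ip\theta x)$ by online stochastic gradient descent (SGD) on the square loss. On standard Gaussian inputs this takes about $d^{k-1}$ samples, where $k=\mathcal I(f)\ge2$ is the \emph{information exponent}, the degree of the first non-constant term in the Hermite expansion of $f$ \cite{BGJ21}.

Cornacchia, Mikulincer and Mossel \cite{CMM25} showed that this hardness is unstable. If the inputs have a random mean $\alpha$, the link is translated by $\mu=\ip{w^*}\alpha$, and the translate has a first Hermite coefficient $F_1(\mu)$ of constant order. The student's link is translated as well, by the \emph{offset} $b=\ip\theta\alpha$. They note that the offset changes during training, so that the behavior of SGD itself is unclear, and their algorithms are designed to avoid the issue. One takes a single large-batch step and then switches to unshifted data. The other compensates for the motion of $b$ exactly.

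We ask what becomes of the shift when the offset is left free. The initial signal is the product $F_1(\mu)F_1(b)$. The first factor is random, but the second is chosen by the optimizer. Moreover, since $\|\alpha\|^2$ is of order $d$, the offset moves $d$ times faster than the overlap $\ip\theta{w^*}$, and it settles before anything has been learned. For the standard hard links it settles exactly on a zero of $F_1$.

SGD, unlike gradient flow, keeps fluctuating around this zero. The fluctuations produce a current toward $w^*$ or $-w^*$ unless they cancel, and we show that they can cancel to all orders only if the link is even.

\begin{center}
\emph{Training can erase a random shift.\\ Whether SGD profits from it anyway is a question of symmetry.}
\end{center}

\subsection{Summary of contributions}

\paragraph{Links without symmetry.} When the offset is attracted to the origin, gradient flow on the population loss is as slow as it is without a shift (Proposition~\ref{prop:flow}). In contrast, for every link of polynomial growth, SGD reaches overlap $1/\mathrm{polylog}(d)$ from $d$ samples, provided the offset settles at a point about which the link is not even (Theorem~\ref{thm:asym}). No assumption is made on the information exponent. The main tool is a rigidity statement for a pair of differential operators (Proposition~\ref{prop:rigid}).

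\paragraph{Even links.} At a non-degenerate center of symmetry, one explicit number decides between $\tilde O(d)$ and $\tilde\Omega(d^{k-1})$ samples (Theorem~\ref{thm:even}). The lower bound holds for every schedule of learning rates below $1/(d\,\mathrm{polylog}(d))$.

\paragraph{Hermite links.} For Hermite polynomials we obtain matching bounds for full recovery (Theorem~\ref{thm:hermite}). Under the shift used in \cite{CMM25}, with probability above $0.98$, the number of samples is as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{c|c|c|c}
$k\ge3$ odd & $k=4$, $\mu^2>2/3$ & $k=4$, $\mu^2<2/3$ & $k\ge6$ even\\ \hline
$d$ & $d$ & $d^3$ & $d^{k-1}$
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Beating the information exponent.} On centered inputs the rate $d^{k-1}$ has been improved by changing the algorithm. Smoothing the loss gives $d^{k/2}$ \cite{DNGL23}, as does Langevin dynamics with averaging of the iterates \cite{WDL26}. Reusing samples gives near-linear rates for polynomial links \cite{LOSW24,ADKPS24}, and the limit for statistical query algorithms is set by the generative exponent \cite{DPLB24}. We keep one neuron, one pass, the square loss and the last iterate, and we add no noise. Our lower bound concerns this algorithm only. See \cite{BS26} for other lower bounds specific to SGD.

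\paragraph{Structured inputs.} The closest work is \cite{CMM25}, discussed above. Mousavi-Hosseini, Wu, Suzuki and Erdogdu \cite{MWSE23} showed that spherical gradient flow can fail under a spiked covariance, and that a normalization repairs it. Their gains come from alignment between the spike and $w^*$. Here $\alpha$ is independent of $w^*$.

\paragraph{Drift induced by noise.} That fluctuations in fast directions can push SGD along slow ones is known from work on implicit regularization \cite{BGVV20,LWA22}. The competing pull toward the equator, and the use of a few summary statistics, are as in \cite{BGJ21,BGJ22}. Our periodic schedule resembles a temperature ratchet. In that literature a current is generically expected when no symmetry forbids it \cite{Rei02}. Proposition~\ref{prop:rigid} proves a statement of this kind for every link.

\section{Main results}

\subsection{The resting point of the offset}
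Fix $\eta>0$; the choice in \cite{CMM25} is $\eta=1$. Let $\alpha\sim\cN(0,\eta^2\mathrm I_d)$ and let $\theta_0$ be uniform on the unit sphere. The samples are $x_t=\alpha+z_t$, with independent $z_t\sim\cN(0,\mathrm I_d)$, and $y_t=f(\ip{w^*}{x_t})+\zeta_t$. Spherical SGD with learning rates $\delta_t/d$ is
\begin{equation}\label{eq:sgd}
\theta_{t+1}\propto\theta_t-\frac{\delta_t}{d}\,g_t\,(\mathrm I-\theta_t\theta_t^\top)x_t,\qquad g_t=\big(f(\ip{\theta_t}{x_t})-y_t\big)f'(\ip{\theta_t}{x_t}),
\end{equation}
normalized so that $\|\theta_{t+1}\|=1$.

\begin{assumption}\label{ass}
The link $f$ is non-constant and locally Lipschitz, and $|f(x)|+|f'(x)|\le C(1+|x|)^{K_0}$. The $\zeta_t$ are i.i.d., centered, sub-Gaussian and independent of the inputs. They may be zero.
\end{assumption}

Throughout, $L=(\log d)^K$, where $K$ is a large constant depending only on $K_0$, and $\varepsilon=L^{-40}$. A schedule $(\delta_t)$ is \emph{admissible} if it is fixed before the samples are drawn and $0\le\delta_t\le\varepsilon$. Tildes hide powers of $\log d$. We write
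\[
m_t=\ip{\theta_t}{w^*},\qquad b_t=\ip{\theta_t}{\alpha},\qquad \mu=\ip{w^*}{\alpha},\qquad \kappa=\|\alpha\|^2/d .
\]
With probability $1-o(1)$,
\begin{equation}\label{eq:typical}
|\kappa-\eta^2|\le\frac1{\log d},\qquad \frac1{\sqrt d\log d}\le|m_0|\le\frac{\log d}{\sqrt d}.
\end{equation}
Our results are stated for fixed $(\mu,b_0)$ as $d\to\infty$, uniformly over all $(w^*,\alpha,\theta_0)$ that have these values and satisfy \eqref{eq:typical}. The law of $(\mu,b_0)$ converges in total variation to $\cN(0,\eta^2\mathrm I_2)$. So each result transfers to a random shift by dominated convergence.

Let $u,v$ be independent standard Gaussians and put $Y=f(\mu+v)+\zeta$. Define
\[
F_j(b)=\frac{d^j}{db^j}\E f(b+u),\qquad A(b)=\E[(ff')(b+u)],\qquad a_n(b)=\E\big[\big((f(b+u)-Y)f'(b+u)\big)^n\big].
\]
These are Gaussian convolutions, so they extend to entire functions. The function $F_1$ is the one studied in \cite{CMM25}, and $\mathcal I(f)$ is the least $j\ge1$ with $F_j(0)\ne0$. At overlap zero the population loss is $\ell(b)=\frac12\E(f(b+u)-Y)^2$, and its derivative is
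\[
a:=a_1=A-F_0(\mu)F_1 .
\]

\begin{definition}
Suppose that $a(b_0)\ne0$. The \emph{resting point} $b^*$ is the first local minimum of $\ell$ met when moving downhill from $b_0$, if there is one.
\end{definition}

A resting point always exists if $|f(x)|\to\infty$ as $|x|\to\infty$. One might expect $b^*$ to inherit the randomness of $\mu$. However, a common zero of $A$ and $F_1$ is a critical point of $\ell$ for \emph{every} shift. The origin is such a zero for every odd or even link with $\mathcal I(f)\ge2$. When it attracts the offset, the shift is lost.

\begin{proposition}[Gradient flow]\label{prop:flow}
Let $k=\mathcal I(f)\ge3$. Suppose that $b\,a(b)\ge cb^2$, for some $c>0$, on an open interval containing $0$ and $b_0$. Then spherical gradient flow on the population loss has overlap $\tilde O(d^{-1/2})$ up to time $\tilde\Omega(d^{(k-2)/2})$. The hypothesis holds for the Hermite polynomial $\He_k$ and every $b_0$ whenever $|\mu|\le2$.
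\end{proposition}

This is the time scale of the unshifted problem. In the near-linear results below, the corresponding time $\sum_t\delta_t/d$ is at most polylogarithmic. Under the hypothesis of the proposition, those results are therefore due to sampling noise.

\subsection{Links without symmetry}
For an integer $P$ and $\sigma\in(0,1)^P$, the \emph{periodic schedule} repeats the following block: $P$ \emph{spikes} of sizes $\varepsilon\sigma_1,\dots,\varepsilon\sigma_P$, followed by a \emph{calm stretch} of $\lceil\varepsilon^{-4P}\rceil$ steps of size $\varepsilon^{3P}$.

\begin{theorem}\label{thm:asym}
Let $f$ satisfy Assumption~\ref{ass}. For almost every $(\mu,b_0)$ the following holds. Suppose that the resting point exists and that $x\mapsto f(b^*+x)$ is not even. Then for all large enough $P$ and almost every $\sigma$, after $d$ steps of the periodic schedule,
\[
|m_d|\ge\varepsilon^{5P}=(\log d)^{-O(1)}\qquad\text{with probability }1-o(1).
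\]
\end{theorem}

For example, let $|f|\to\infty$ at infinity and let $f$ have no center of even symmetry. Draw $\sigma$ uniformly. Then for every $\lambda>0$ there is a $P$, independent of $d$ and of the realized shift, for which SGD succeeds with probability $1-\lambda-o(1)$. This covers every polynomial of odd degree. It covers $\He_6+\He_9$, for which $A(0)=F_1(0)=0$ and the leading fluctuations cancel.

\subsection{Even links}
If $f$ is even, SGD commutes with $\theta\mapsto-\theta$ and there is no current at overlap zero. What matters then is whether overlap zero is stable.

\begin{theorem}\label{thm:even}
Let $f\in C^2$ be even and satisfy Assumption~\ref{ass}, with the same growth bound on $f''$. Suppose that $k=\mathcal I(f)\ge4$ and that $a'>0$ on $[-|b_0|,|b_0|]$. Set
\[
\chi=\frac{\eta^2F_2(\mu)F_4(0)}{2A'(0)}.
\]
\begin{enumerate}
\item If $\chi<1$, then for every admissible schedule, with probability $1-o(1)$, we have $|m_t|=\tilde O(d^{-1/2})$ for $\tilde\Omega(d^{k-1})$ steps. This is always the case when $k\ge6$, since then $\chi=0$.
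\item If $\chi>1$ and $\delta_t\equiv\varepsilon$, then with probability $1-o(1)$, $|m_t|$ reaches $(\log d)^{-O(1)}$ within $\tilde O(d)$ steps.
\end{enumerate}
\end{theorem}

Here $a'(0)=A'(0)=\frac12\E[f(u)^2(u^2-1)]$. If this number is positive, the condition on $a'$ holds with positive probability, which tends to one as $\eta\to0$. There are Lipschitz examples with $k\ge6$: cut off $\He_6$ far from the origin, and cancel the Hermite coefficients of degrees $2$ and $4$ by a small even correction.

\subsection{Hermite links}

\begin{theorem}\label{thm:hermite}
Let $f=\He_k$ with $k\ge3$, let $b_0$ be arbitrary, and let $\mu\ne0$. If $k$ is even, assume that $|\mu|\le\sqrt6$.
\begin{enumerate}
\item Suppose that $k$ is odd, or that $k=4$ and $\eta^2\mu^2>2/3$. There is an admissible schedule of length $n=\tilde O(d)$ for which $|m_n|\to1$ in probability. It consists of two constant phases and depends only on $k$ and $d$. For odd $k$ we have $m_n\to1$, whatever the sign of $m_0$.
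\item Suppose that $k\ge6$ is even, or that $k=4$ and $\eta^2\mu^2<2/3$. Every admissible schedule keeps $|m_t|=\tilde O(d^{-1/2})$ for $\tilde\Omega(d^{k-1})$ steps, with probability $1-o(1)$. A constant schedule of length $n=\tilde O(d^{k-1})$ gives $|m_n|\to1$ in probability.
\end{enumerate}
\end{theorem}

\section{Rigidity of vanishing currents}\label{sec:rigid}
We explain where symmetry enters Theorem~\ref{thm:asym}. While the overlap is small, it changes by about $\frac1dF_1(\mu)\sum_t\delta_tF_1(b_t)$. The difficult case is $F_1(b^*)=0$. Suppose that the spikes move the offset to $b$. As it slides back, it contributes an amount proportional to
\[
\Psi(b)=\int_{b^*}^b\frac{F_1(x)}{a(x)}\,dx .
\]
Expand the mean gain of one period in powers of the spike sizes. Among its coefficients are the values at $b^*$ of all words in the operators
\[
T_1=a_1\frac{d}{db},\qquad T_2=a_2\frac{d^2}{db^2},
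\]
applied to $T_2\Psi$. We need one of these values to be non-zero.

\begin{proposition}\label{prop:rigid}
For all but countably many $\mu$ the following holds. Let $b^*$ be a local minimum of $\ell$ with $F_1(b^*)=0$. Then $\Psi$ is analytic near $b^*$. If $(WT_2\Psi)(b^*)=0$ for every word $W$ in $T_1,T_2$, including the empty word, then $x\mapsto f(b^*+x)$ is even.
\end{proposition}

The minimum may be degenerate to any order. The proof, in Appendix~\ref{app:asym}, studies the space of power series on which all words vanish. The randomness of the shift is used to exclude exceptional values of the mean label, in one case through Picard's theorem.

\section{Conclusion}
A random shift makes every single-index target easy, but the student can train the shift away. What SGD does next depends on the symmetry of the link, and it can differ from gradient flow by an arbitrary power of $d$.

Several cases remain. We do not treat learning rates above $\varepsilon/d$, offsets that run off to infinity, or centers of symmetry outside the hypotheses of Theorem~\ref{thm:even}. For general links we prove only an inverse polylogarithmic overlap, since full recovery also depends on the landscape far from the equator. It would be interesting to know whether wide networks erase a shift in the same way.

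\appendix

\section{Basic estimates}\label{app:basic}

\paragraph{Preliminaries.} Constants may depend on $f,\eta,\mu,b_0$, the law of the noise, and a bound $R$ on the offset. All runs have length $n\le d^{O(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We write $\E_t$ for expectation given the samples before step $t$.

Let $u_t=\ip{\theta_t}{z_t}$ and $v_t=\ip{w^*}{z_t}$. Given the past, these are standard Gaussians with correlation $m_t$, and
\[
g_t=g(b_t,u_t,v_t,\zeta_t),\qquad g(b,u,v,\zeta)=\big(f(b+u)-f(\mu+v)-\zeta\big)f'(b+u).
\]
Let $U_t$ be $1+|\zeta_t|$ plus the norm of the projection of $z_t$ on $\mathrm{span}(\theta_t,w^*,\alpha)$. W.o.p., for all $t\le n$,
\begin{equation}\label{eq:good}
U_t\le\log d,\qquad \big|\|z_t\|^2-d\big|\le\sqrt d\log d .
\end{equation}
An adapted sequence is \emph{tame} if $|X_t|\le CU_t^{4K_0+1}$. For a \emph{window} $[s,t)$ of steps, put $S=\sum\delta_i$ and $V=\sum\delta_i^2$, with sums over the window. We call $S$ its \emph{mass}. If $X$ is tame, then w.o.p.
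\begin{equation}\label{eq:azuma}
\Big|\sum\delta_i(X_i-\E_iX_i)\Big|\le L\sqrt V\qquad\text{on every window.}
\end{equation}
To see this, truncate at $U_i\le\log d$ and use Azuma's inequality and a union bound. Truncation changes the sum of the means by $d^{-\omega(1)}S$, and $S\le\sqrt{nV}$. We apply \eqref{eq:azuma} to variables multiplied by indicators of past events, such as $|b_i|\le R$, without further mention.

By Mehler's formula, $\E_tg_t=a(m_t,b_t)$ and $\E_t[f'(b_t+u_t)f'(\mu+v_t)]=D(m_t,b_t)$, where
\begin{equation}\label{eq:mehler}
a(m,b)=A(b)-\sum_{j\ge0}\frac{m^j}{j!}F_{j+1}(b)F_j(\mu),\qquad D(m,b)=\sum_{j\ge0}\frac{m^j}{j!}F_{j+1}(b)F_{j+1}(\mu).
\end{equation}
By Cauchy--Schwarz, the terms with $j\ge j_0$ sum to $O(|m|^{j_0})$. In particular $a(m,b)=a(b)+O(|m|)$ and $D(m,b)=F_1(b)F_1(\mu)+O(|m|)$. If $\mathcal I(f)=k\ge3$, then $F_j(b)=O(|b|^{k-j})$ for $1\le j\le k$, and both errors improve to
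\begin{equation}\label{eq:flat}
O\big(|m||b|^{k-2}+|m|^{k-1}\big).
\end{equation}
Mehler's formula also gives $\E_tg_t^j=a_j(b_t)+O(|m_t|)$ for each fixed $j$. Since $a_2-a_1^2\ge\mathrm{Var}(Y)\,\E f'(b+u)^2>0$ and fourth moments are bounded, there is a $c>0$ such that, when $m_t=o(1)$,
\begin{equation}\label{eq:anti}
\text{each of }\{g_t-\E_tg_t\ge c\}\text{ and }\{g_t-\E_tg_t\le-c\}\text{ has conditional probability at least }c.
\end{equation}

\paragraph{One step.} We measure the overlap in a way that ignores the fast direction. Let $\Pi$ be the projection on $\alpha^\perp$, and let $q_t$ be the cosine of the angle between $\Pi\theta_t$ and $\Pi w^*$. For $|b_t|\le R$, both vectors have norm $1+O(1/d)$, and $q_t=m_t+O(1/d)$.

\begin{lemma}\label{lem:step}
Let $|b_t|\le R$. There are random variables $\omega_t=O(U_t/\sqrt d)$ and $\xi_t=O(U_t)$ such that, on the event \eqref{eq:good},
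\begin{align}
b_{t+1}-b_t&=-\delta_tg_t(\kappa+\omega_t)+O(L\delta_t/d),\label{eq:bstep}\\
d(q_{t+1}-q_t)&=-\delta_tg_t\xi_t-\tfrac12\delta_t^2g_t^2q_t+O\big(L\delta_t^2(|q_t|/\sqrt d+1/d)\big).\label{eq:qstep}
\end{align}
Moreover $\E_t[g_t\omega_t]=O(1/d)$ and $\E_t[-g_t\xi_t]=(1+O(1/d))(1-q_t^2)D(m_t,b_t)$.
\end{lemma}
\begin{proof}
Drop the index $t$. The right side of \eqref{eq:sgd} has norm $1+O(L\delta^2/d)$. Its inner product with $\alpha$ is $b-\delta g(\kappa+\omega-b^2/d)$, where $\omega=\ip{\alpha-b\theta}{z}/d$. This gives \eqref{eq:bstep}.

Let $\bar\theta,\bar w$ be the unit vectors along $\Pi\theta,\Pi w^*$, and let $z'$ be the projection of $z$ on $\{\theta,\alpha\}^\perp$. Applying $\Pi$ to \eqref{eq:sgd} gives a positive multiple of $\bar\theta-\frac{\delta g}{dH}z'$, where $H=\|\Pi\theta\|+O(\delta|g|U/d)$. So the new value of $q$ is
\[
\Big(q-\frac{\delta g\ip{\bar w}{z'}}{dH}\Big)\Big(1+\frac{\delta^2g^2\|z'\|^2}{d^2H^2}\Big)^{-1/2}.
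\]
Expanding gives \eqref{eq:qstep}, with $\xi=\ip{\bar w}{z'}/\|\Pi\theta\|$.

Both $\omega$ and $\xi$ are Gaussian and independent of $u$. Their covariances with $v$ are $(\mu-bm)/d$ and $(1-q^2)\|\Pi w^*\|/\|\Pi\theta\|$. The two expectations follow by Gaussian integration by parts.
\end{proof}

Thus one step moves $b$ by $O(L\delta_t)$ and $q$ by $O(L\delta_t/d)$. By \eqref{eq:azuma}, w.o.p., on every window in which $|b_i|\le R$,
\begin{align}
b_t-b_s&=-\kappa\sum\delta_i\,a(m_i,b_i)+O(L\sqrt V+LS/d),\label{eq:b}\\
d(q_t-q_s)&=\sum\delta_i(1+O(1/d))(1-q_i^2)D(m_i,b_i)+O\Big(\sum\delta_i^2(|q_i|+L/d)+L\sqrt V\Big).\label{eq:q}
\end{align}

\paragraph{Barriers.} If all steps are at most $\bar\delta$, then $V\le\bar\delta S$. Hence for $x,y>0$,
\begin{equation}\label{eq:amgm}
y\sqrt V\le\frac x2S+\frac{y^2\bar\delta}{2x},\qquad y\sqrt V\le\frac x2V+\frac{y^2}{2x}.
\end{equation}
We combine these with a simple observation. Suppose that a sequence increases by at most $o(h)$ in one step, and by at most $o(h)$ over each window spent in a given interval of length $h$. Then it cannot cross that interval upward. For the offset, \eqref{eq:b} and \eqref{eq:amgm} give the following.

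\begin{lemma}\label{lem:relax}
Let $x\gg L\sqrt{\bar\delta}+L/d$. W.o.p., on every window in which $x\le b_i\le R$ and $a(m_i,b_i)\ge cx$, we have $b_t-b_s\le-c'xS+o(x)$. So while this drift condition holds, the offset descends from $2x$ to $x$ within mass $O(1)$, and it cannot cross $[x,2x]$ upward. The mirror statement holds for negative offsets.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The flow is $\dot\theta=-(\mathrm I-\theta\theta^\top)\big(a(m,b)\alpha-D(m,b)w^*\big)$. Therefore
\[
\dot b=-(\kappa d-b^2)a(m,b)+O(1),\qquad |\dot q|=O(|D(m,b)|).
\]
Let $\rho=3\log d/\sqrt d$. While $|q|\le\rho$ we have $a(m,b)=a(b)+O(\rho)$, and so $|b_t|\le|b_0|e^{-c'dt}+O(\rho)$. By \eqref{eq:flat}, $D=O(|b|^{k-1}+\rho^{k-1})$. Hence $|q_t|\le|q_0|+O(1/d+t\rho^{k-1})$, which stays below $\rho$ up to time $c''\rho^{2-k}$. The claim about $\He_k$ is checked at the start of Appendix~\ref{app:hermite}.
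\end{proof}

\section{Proofs for links without symmetry}\label{app:asym}

\subsection{Proof of Proposition~\ref{prop:rigid}}
Write $\bar y=F_0(\mu)$. Gaussian convolution is injective on functions of polynomial growth. So $F_0$ is a non-constant analytic function, and it suffices to exclude countably many values of $\bar y$. Also $A$ and $F_1$ are linearly independent, because a non-constant continuous $f$ satisfies no quadratic equation.

The function $F_1$ has countably many zeros. So we may fix $b^*$, and we translate it to $0$. Apart from one value of $\bar y$, the order $p$ of $a=A-\bar yF_1$ at $0$ is at most the order of $F_1$. Then $\Psi$ is analytic near $0$, and $\Psi''\not\equiv0$ by linear independence. The order $p$ is odd, since $0$ is a local minimum of $\ell$.

It is enough to show that $a$ is odd. Indeed, $(f-\bar y)^2$ is then even, that is,
\[
\big(f(x)-f(-x)\big)\big(f(x)+f(-x)-2\bar y\big)=0\quad\text{for all }x.
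\]
If $f$ is not even, this holds for at most one value of $\bar y$, which we exclude.

Let $\mathcal Z$ be the space of formal power series $\phi$ such that $(W\phi)(0)=0$ for every word $W$. It is invariant under $T_1$ and $T_2$, and it contains $T_2\Psi\ne0$. Since $a_2(0)>0$, the operator $T_2$ lowers any order $n\ge2$ by exactly two. Hence the orders of the non-zero elements of $\mathcal Z$ form an initial segment of the odd integers.

\paragraph{Case 1: the only order is $1$.} Then $\mathcal Z$ is spanned by $\phi=a_2\Psi''$. So $a\phi'=\lambda_1\phi$ and $a_2\phi''=\lambda_2\phi$, with $\lambda_1\ne0$. If $\lambda_2=0$, then $\phi$ is a multiple of $b$, and $a=\lambda_1b$ is odd.

If $\lambda_2\ne0$, then $\phi''=\lambda_2\Psi''$, so $\phi'=\lambda_2\Psi'+c$. Multiplying by $a$ gives $\lambda_1\phi=\lambda_2F_1+ca$. Thus $\phi$ is entire, and so is $\Psi'=F_1/a$. This means that the non-constant meromorphic function $A/F_1$ omits the value $\bar y$. By Picard's theorem there are at most two such values, and we exclude them.

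\paragraph{Case 2: the orders include $1$ and $3$.} Rescaling the two operators, write $a=b^p\hat a$ with $\hat a(0)=a_2(0)=1$. We show that $\hat a$ and $a_2$ are even. If not, let $j$ be the least odd degree at which one of them has a non-zero coefficient. Let $\beta_1$ and $\beta_2$ be their coefficients in that degree.

Define the \emph{gap} of a non-zero $\phi\in\mathcal Z$ to be the order of its even part minus the order of $\phi$. It is positive, and may be infinite. We claim that every gap is at least $j$. Suppose that the smallest gap is $e<j$, and take $\phi$ of least order $n$ with that gap. The even part of $T_2\phi$ has order $n+e-2$, because the odd part of $a_2$ contributes to it only from degree $n+j-2$ on. If $n\ge3$, then $T_2\phi$ has gap $e$ and order $n-2$. If $n=1$, then $T_2\phi$ has order at least $1$ and so has gap at most $e-2$. Both contradict the choice of $\phi$.

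For $\phi=b^n+\cdots$ in $\mathcal Z$, let $c_n$ be the coefficient of $b^{n+j}$. By the claim, applied to a difference, $c_n$ does not depend on the choice of $\phi$. For $n=1$ the series $T_2\phi$ contains the even term $j(j+1)c_1b^{j-1}$, so $c_1=0$. Comparing the lowest even terms of $T_1\phi$ and of $T_2\phi$ gives
\begin{align}
(n+j)c_n+\beta_1n&=n\,c_{n+p-1},\label{eq:rec1}\\
(n+j)(n+j-1)c_n+\beta_2n(n-1)&=n(n-1)c_{n-2}\qquad(n\ge3).\label{eq:rec2}
\end{align}
If $p=1$, then \eqref{eq:rec1} at $n=1$ and $n=3$ gives $\beta_1=0$ and $c_3=0$. Then \eqref{eq:rec2} gives $\beta_2=0$, a contradiction.

If $p\ge3$, then $T_1$ raises orders, so every odd order occurs. Solving \eqref{eq:rec2},
\[
(n+1)\cdots(n+j)\,c_n=-\beta_2\sum_{\substack{1\le i\le n-2\\ i\text{ odd}}}(i+1)\cdots(i+j).
\]
The sum is a polynomial in $n$ of degree $j+1$. So $c_n=c(n)$ for a rational function $c$ that grows at most linearly and has poles only at negative integers. Then \eqref{eq:rec1} holds as an identity of rational functions. If $n_0$ were the leftmost pole of $c$, the right side would have a pole at $n_0-p+1$ and the left side would not. Hence $c$ is affine. Setting $n=0$ in \eqref{eq:rec1} gives $c(0)=0$, and we know that $c(1)=0$. So $c\equiv0$, and again $\beta_1=\beta_2=0$, a contradiction.

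Thus $\hat a$ is even and $a$ is odd. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}
Discard the exceptional $\mu$ of Proposition~\ref{prop:rigid}, the zeros of $F_1$, and the $b_0$ with $a(b_0)=0$. By reflection, assume that $b_0>b^*$. Choose a compact neighborhood $I$ of $[b^*,b_0]$ on which $(b-b^*)a(b)\ge0$ and in which all zeros of $a$ lie in $[b^*,b_0)$. Let $p$ be the largest multiplicity of these zeros. Put $h=\varepsilon^{P/(2p)}$, and take $P>2p$ so that $h=o(\varepsilon)$. Constants may now depend on $P$ and $\sigma$.

The first $d$ steps have mass $O(d\varepsilon^{3P})$. So as long as $b_t\in I$, Lemma~\ref{lem:step} gives $|m_t|\le\varepsilon^{2P}$. The next two paragraphs show in particular that w.o.p. the offset never leaves $I$. Then \eqref{eq:q} gives
\begin{equation}\label{eq:total}
d\,m_d=F_1(\mu)\sum_{t<d}\delta_tF_1(b_t)+O(d\varepsilon^{5P}).
\end{equation}

\paragraph{Calm stretches.} A calm stretch has $S\sim\varepsilon^{-P}$ and $V\sim\varepsilon^{2P}$. On each of its sub-windows, \eqref{eq:b} reads
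\[
b_t-b_s=-\kappa\sum\delta_ia(b_i)+O(L\varepsilon^P),\qquad\text{where }L\varepsilon^P=o(h).
\]
So $|b_t-b^*|$ never increases by more than $o(h)$ during the stretch. Also, the offset comes within $h$ of a zero of $a$. Otherwise $a(b_i)$ would have constant sign and size at least $ch^p$, and the offset would travel a distance $c\varepsilon^{-P/2}\gg1$. The spikes of one period move the offset by $O(L\varepsilon)=o(1)$.

\paragraph{Arrival at $b^*$.} Call the \emph{level} of a period the smallest zero $z$ of $a$ that is approached within $h$ during its calm stretch. The period ends below $z+2h$, so levels never increase. If $z>b^*$, then $\E_tg_t\ge-o(1)$ during the next spikes. By \eqref{eq:anti}, with probability bounded below, all of them move the offset down by order $\varepsilon$. Since $h=o(\varepsilon)$, the level then drops. There are finitely many zeros. So w.o.p., after $\log^2d$ periods, every period starts and ends within $2h$ of $b^*$, and stays within $o(1)$ of it. The earlier periods and the last incomplete one contribute $\tilde O(1)$ to \eqref{eq:total}.

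If $F_1(b^*)\ne0$, the sum in \eqref{eq:total} now has order $d\varepsilon^{3P}$, and we are done. Assume from here on that $F_1(b^*)=0$.

\paragraph{The gain of one period.} Replace $\Psi$ and $F_1$ by smooth compactly supported functions that agree with them near $b^*$. Over a calm stretch $[s,t)$, a Taylor expansion, \eqref{eq:bstep}, \eqref{eq:azuma} and the identity $a\Psi'=F_1$ give
\[
\kappa\sum\delta_iF_1(b_i)=\Psi(b_s)-\Psi(b_t)+O(L\varepsilon^P).
\]
So over a whole period, $\kappa\sum\delta_iF_1(b_i)=\Gamma+O(h)$, where
\[
\Gamma=\sum_{\text{spikes }i}\big(\Psi(b_{i+1})-\Psi(b_i)+\kappa\delta_iF_1(b_i)\big).
\]
Let $T_n=a_n\frac{d^n}{db^n}$. For a smooth compactly supported $\phi$ and a fixed $\nu$, Lemma~\ref{lem:step} and Taylor's formula give
\[
\E_i\phi(b_{i+1})=\sum_{n=0}^{\nu}\frac{(-\kappa\delta_i)^n}{n!}(T_n\phi)(b_i)+O(\varepsilon^{\nu+1}+\varepsilon^{2P}).
\]
Iterate this over the spikes. Conditionally on the start of the period, the mean of $\Gamma$ is
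\[
\sum_{n\le\nu}(\kappa\varepsilon)^nG_n(\sigma)+O(\varepsilon^{\nu+1}+h),
\]
where $G_n$ is the homogeneous part of degree $n$ of the formal series
\[
G(\sigma)=\sum_{j=1}^P\Big(\mathcal K_{\sigma_1}\cdots\mathcal K_{\sigma_{j-1}}\sum_{n\ge2}\frac{(-\sigma_j)^n}{n!}T_n\Psi\Big)(b^*),\qquad \mathcal K_x=\sum_{n\ge0}\frac{(-x)^n}{n!}T_n .
\]
The inner sum starts at $n=2$ because $T_1\Psi=F_1$.

The coefficient of $\sigma_1^{n_1}\cdots\sigma_{j-1}^{n_{j-1}}\sigma_j^2$ in $G$ is a non-zero multiple of $(T_{n_1}\cdots T_{n_{j-1}}T_2\Psi)(b^*)$. By Proposition~\ref{prop:rigid}, one of these is non-zero, with all $n_i\in\{1,2\}$ and with $j=j_0$ independent of $P$. Take $P>4pj_0$, and let $\nu\le2j_0$ be least with $G_\nu\not\equiv0$. Then $h=o(\varepsilon^\nu)$, and $G_\nu(\sigma)\ne0$ for almost every $\sigma$. So the conditional mean of $\Gamma$ is $(1+o(1))(\kappa\varepsilon)^\nu G_\nu(\sigma)$.

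There are $(1+o(1))d\varepsilon^{4P}$ periods, and $\Gamma$ is bounded. By Azuma's inequality, the sum in \eqref{eq:total} has absolute value of order $d\varepsilon^{4P+\nu}$ w.o.p. Since $\nu<P$, the theorem follows. \qed

\section{Proofs for even links}\label{app:even}
We first average out the offset. Put $r=L^{-18}$, so that $L^2\varepsilon=o(r^2)$.

\begin{proposition}\label{prop:avg}
Let $f$ be as in Theorem~\ref{thm:even}. Let $a'>0$ on $[-R,R]$, let $R_0<R$, and let $L^2/\sqrt d\le\rho\le r$. Run an admissible schedule from any $\theta_0$ with $|b_0|\le R_0$. Let $\tau$ be the first time that $|q_t|>\rho$ or $|b_t|>R$. There is a martingale $M$ whose increments before $\tau$ are $\delta_t$ times a tame variable and have conditional variance at least $c\delta_t^2$, such that the following holds w.o.p. Up to time $\tau\wedge n$ the offset stays in $[-R,R]$, and on every window
\begin{equation}\label{eq:avg}
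d(q_t-q_s)=\gamma\sum\delta_i^2q_i+M_t-M_s+O\big(L^2+r\rho V+r^{-1}\rho^{k-1}S\big).
\end{equation}
Here $\gamma=\frac12a_2(0)(\chi\kappa/\eta^2-1)$.
\end{proposition}
\begin{proof}
The function $a$ is odd, and $\lambda:=a'(0)=A'(0)>0$. By \eqref{eq:flat} and Lemma~\ref{lem:relax}, the offset stays in $[-R,R]$ and enters $[-r/2,r/2]$ within mass $O(\log d)$, at a time $t_0$. Before $t_0$, the drift terms of \eqref{eq:qstep} contribute $O(\log d)$. So it remains to treat windows after $t_0$.

\emph{A symmetric copy of the offset.} Write $v_t=m_tu_t+\sqrt{1-m_t^2}\,\tilde v_t$, so that the triples $(u_t,\tilde v_t,\zeta_t)$ are i.i.d.\ with independent entries. Set $\tilde b_{t_0}=b_{t_0}$ and $\tilde g_t=g(\tilde b_t,u_t,\tilde v_t,\zeta_t)$. Let $\tilde b_{t+1}$ be the point of $[-r,r]$ nearest to $\tilde b_t-\kappa\delta_t\tilde g_t$. By the argument for Lemma~\ref{lem:relax}, w.o.p. this projection never acts.

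Let $e_t=b_t-\tilde b_t$. We claim that w.o.p. $|e_t|\le r\rho$ up to time $\tau$. While this holds, $g_t(\kappa+\omega_t)-\kappa\tilde g_t$ is $\rho$ times a tame variable, by the bound on $f''$. If $e_t\ge r\rho/2$, then by \eqref{eq:flat} its conditional mean is
\[
\kappa\big(a(b_t)-a(\tilde b_t)\big)+O(\rho r^2)\ge cr\rho .
\]
By \eqref{eq:bstep}, \eqref{eq:azuma} and \eqref{eq:amgm}, $e$ increases by at most $O(\rho L^2\varepsilon/r)=o(r\rho)$ over a window spent in $[r\rho/2,r\rho]$. The same holds for $-e$, which proves the claim.

\emph{The drift.} Put $\mathcal E_i=r\rho(\delta_i\tilde b_i^2+\delta_i^2)+r^{-1}\rho^{k-1}\delta_i$. Substitute $b=\tilde b+e$ in \eqref{eq:mehler} and use Lemma~\ref{lem:step}. Apart from a martingale increment, $d(q_{i+1}-q_i)$ equals
\begin{equation}\label{eq:drift}
\delta_iF_1(\mu)F_1(\tilde b_i)+\tfrac12\delta_iF_2(\mu)F_4(0)\,\tilde b_i^2q_i-\tfrac12\delta_i^2a_2(0)\,q_i+O(\mathcal E_i).
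\end{equation}
Indeed, each neglected term of $\E_i[-g_i\xi_i]$ is $O(r\rho\tilde b^2)$, or is $O(|\tilde b|^j\rho^l)$ with $l\ge1$, $j+l\ge k-1$ and $(j,l)\ne(2,1)$. If $j\ge2$, such a monomial is at most $r\rho\tilde b^2$. If $j=0$, it is at most $\rho^{k-1}$. If $j=1$, it is at most $r\rho\tilde b^2+r^{-1}\rho^{2k-5}$, and $2k-5\ge k-1$.

\emph{The first term cancels.} Since $g(-b,-u,v,\zeta)=-g(b,u,v,\zeta)$, the Markov chain $\tilde b$ commutes with $b\mapsto-b$. For two copies driven by the same noise, step $t$ multiplies the mean squared distance by at most $1-\kappa\lambda\delta_t+O(\delta_t^2)$. The function $F_1$ is odd and $O(r^2)$-Lipschitz on $[-r,r]$. Hence
\[
\psi_i(b)=\sum_{j=i}^{n-1}\delta_j\,\E\big[F_1(\tilde b_j)\mid\tilde b_i=b\big],
\]
defined from the transition kernels of this chain, is odd and $O(r^2)$-Lipschitz. In particular it is bounded. Telescoping gives
\[
\sum\delta_iF_1(\tilde b_i)=\psi_s(\tilde b_s)-\psi_t(\tilde b_t)+\sum\big(\psi_{i+1}(\tilde b_{i+1})-\E_i\psi_{i+1}(\tilde b_{i+1})\big).
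\]
This is $O(1)$ plus a martingale whose increments are $r^2\delta_i$ times a tame variable.

\emph{The second term averages.} When the projection does not act, $\tilde b_{i+1}^2-\tilde b_i^2=-2\kappa\delta_i\tilde b_i\tilde g_i+\kappa^2\delta_i^2\tilde g_i^2$. The right side has conditional mean
\[
-2\kappa(\lambda+O(r))\,\delta_i\tilde b_i^2+\kappa^2(a_2(0)+O(r))\,\delta_i^2 .
\]
Summing gives $\sum\delta_i\tilde b_i^2=O(L^2+V)$. So $\sum\mathcal E_i$ is within the error allowed in \eqref{eq:avg}.

Next multiply by $q_i$ before summing. Summation by parts and $|q_{i+1}-q_i|=O(L\delta_i/d)$ give $\sum q_i(\tilde b_{i+1}^2-\tilde b_i^2)=O(1+\sum\mathcal E_i)$. Therefore
\[
\sum\delta_i\tilde b_i^2q_i=\frac{\kappa a_2(0)}{2\lambda}\sum\delta_i^2q_i+O\Big(1+\sum\mathcal E_i\Big),
\]
up to a martingale whose increments are $\rho\delta_i$ times a tame variable. Inserting both sums in \eqref{eq:drift} gives \eqref{eq:avg}.

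\emph{The variance.} Before $\tau$ we have $\xi_t=\tilde v_t+o(U_t)$. So up to $o(\delta_t)$ in $L^2$, the increment of $M$ is the centered version of $-\delta_tg(b_t,u_t,\tilde v_t,\zeta_t)\tilde v_t$. The variance of the latter is $\delta_t^2$ times a positive continuous function of $b_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Choose $R>|b_0|$ with $a'>0$ on $[-R,R]$, and let $\rho_0=L^2/\sqrt d$. By \eqref{eq:azuma}, $|M_t-M_s|\le L\sqrt V$. Note that $L^2/\rho=o(d\rho)$ for all $\rho\ge\rho_0$.

Suppose that $\chi<1$, so that $\gamma\le-c$. Take $\rho=\rho_0$ and $n\le r^2\rho^{-2(k-1)}=\tilde\Theta(d^{k-1})$. Then $r^{-1}\rho^{k-1}S\le\sqrt V$. On a window spent in $[\rho/2,\rho]$, \eqref{eq:avg} and \eqref{eq:amgm} give
\[
d(q_t-q_s)\le-c'\rho V+O(L^2+L\sqrt V)\le O(L^2/\rho)=o(d\rho).
\]
The same holds for $-q$. Since $|q_0|<\rho/2$, w.o.p. $|q_t|\le\rho$ for all $t\le n$.

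Suppose that $\chi>1$, so that $k=4$ and $\gamma\ge c$. Let $\delta_t\equiv\varepsilon$ and $N=d/\varepsilon^2$. We first show that $|q_t|$ exceeds $\rho_0$. Apply Proposition~\ref{prop:avg} with $\rho=\rho_0$, and put
\[
Z_t=\sqrt d\,q_t,\qquad Z'_t=Z_0+\frac\gamma N\sum_{i<t}Z_i+\frac{M_t-M_0}{\sqrt d}.
\]
By \eqref{eq:avg}, w.o.p. $|Z_t-Z'_t|=O(L^{-11})$ for $t\le\tau\wedge L^5N$. Let $\tau'$ be the minimum of $\tau$, $L^5N$ and the first time that $|Z_t-Z'_t|>1/L$. Before $\tau'$ we have $Z_tZ'_t\ge-L^{-2}$, so $(Z'_t)^2$ has drift at least $c/N$. Also $\E(Z'_{\tau'})^2=O(L^4)$. By optional stopping, $\E\tau'=O(L^4N)$. So with probability $1-o(1)$, $|q_t|$ exceeds $\rho_0$ within $L^5N$ steps.

Now let $\rho=2^j\rho_0\le L^{-30}$, with $j\ge1$. Then $r^{-1}\rho^3S\le L^{-2}\rho V$. On a window spent in $\rho/4\le|q|\le\rho$, \eqref{eq:avg} gives
\begin{equation}\label{eq:grow}
|q_t|-|q_s|\ge c\rho V/d-o(\rho).
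\end{equation}
So $|q|$ passes from $\rho/2$ to $\rho$ in $O(N)$ steps, without returning to $\rho/4$. After $O(\log d)$ doublings it exceeds $L^{-30}/2$. The total number of steps is at most $2L^5N=\tilde O(d)$.
\end{proof}

\section{Proofs for Hermite links}\label{app:hermite}
Let $f=\He_k$ be monic. Then $F_0(b)=b^k$, and
\[
A(b)=\sum_{i=1}^ki\binom ki^2(k-i)!\;b^{2i-1},\qquad a(b)=A(b)-k\mu^kb^{k-1}.
\]
For even $k\ge4$, the coefficient of $b^{k-1}$ in $A$ is at least $k6^{k/2}$. So $a'\ge A'(0)>0$ on $\bR$ when $|\mu|\le\sqrt6$. For odd $k\ge3$, the coefficients of $b^{k-2}$ and $b^k$ both exceed $k2^{k-1}$. So $b\,a(b)\ge cb^2$ when $|\mu|\le2$, by the AM--GM inequality. This completes the proof of Proposition~\ref{prop:flow}.

Replacing the inputs by their negatives, we assume that $\mu>0$. Under the hypotheses of Theorem~\ref{thm:hermite} we then have $a(b)\le-c|b|$ for $b\le0$, for both parities of $k$. For even $k$ we may also replace $\theta$ by $-\theta$ at any time.

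Since $A$ has degree $2k-1$, for a large $R>2|b_0|$ we have $\mathrm{sign}(b)\,a(m,b)\ge1$ whenever $|b|\ge R/2$ and $|m|\le1$. By Lemma~\ref{lem:relax}, w.o.p. $|b_t|\le R$ throughout any admissible run.

\begin{lemma}[From weak to full recovery]\label{lem:descent}
Let $\rho\ge1/(2\sqrt d\log d)$. Suppose that at some stopping time $q$ takes a value $q^0$ with $\rho\le q^0=o(1)$. Suppose also that the remaining steps are at most $\bar\delta=\rho^{\max(k-2,2)}/L^5$ and have total mass at least $d\rho^{2-k}\log d$. Then the final overlap tends to $1$ in probability.
\end{lemma}
\begin{proof}
Let $m>0$. Both sums in \eqref{eq:mehler} end with a positive multiple of $m^{k-1}$, and all their terms are non-negative when $b\ge0$. The last term dominates when $|b|\le c_0m$, for a small $c_0>0$. Hence
\begin{equation}\label{eq:cone}
D(m,b)\ge cm^{k-1}\ \text{ for }b\ge-c_0m,\qquad a(m,b)\le A(b)\le-c|b|\ \text{ for }-c_0m\le b\le0 .
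\end{equation}
Put $x=c_0q^0/8$, and note that $x\gg L\sqrt{\bar\delta}+L/d$. If $b\le-x$ and $|m|\le2q^0$, then \eqref{eq:flat} gives $a(m,b)=a(b)+o(|b|)$. By Lemma~\ref{lem:relax}, the offset rises above $-x$ within mass $O(\log d)$. Meanwhile $q$ changes by $o(\rho)$.

From then on, consider the region $\{q\ge q^0/2,\ b\ge-2x\}$. It lies inside $\{b\ge-c_0m\}$. By \eqref{eq:cone} and Lemma~\ref{lem:relax}, the process does not leave it through $b=-2x$.

Fix a small $\lambda>0$, and consider a window in this region with $y\le q_i\le1-\lambda$, where $y\ge\rho/2$. By \eqref{eq:q}, \eqref{eq:cone} and \eqref{eq:amgm}, and since $\bar\delta=o(y^{k-2})$,
\[
q_t-q_s\ge c_\lambda\frac{y^{k-1}S}{d}-O\Big(\frac{L^2\bar\delta}{dy^{k-1}}\Big)=c_\lambda\frac{y^{k-1}S}{d}-o(y).
\]
The last equality uses $d\rho^2\ge1/(4\log^2d)$. So the process never leaves the region, and $q$ doubles from $y$ within mass $O(dy^{2-k})$. It reaches $1-\lambda$ within mass $O(d\rho^{2-k})$ and then stays above $1-2\lambda$. As $\lambda$ is arbitrary, the lemma follows.
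\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
For $k=4$ we have $F_2(\mu)=12\mu^2$, $F_4(0)=24$ and $A'(0)=96$. So $\chi=\frac32\eta^2\mu^2$.

\emph{Part 2.} The lower bound is Theorem~\ref{thm:even}. For the upper bound, apply Lemma~\ref{lem:descent} at time $0$, with $\rho=1/(2\sqrt d\log d)$ and constant step $\bar\delta$. This takes $\tilde O(d\rho^{-2(k-2)})=\tilde O(d^{k-1})$ steps.

\emph{Part 1, odd $k$.} First take $n_1=\lfloor d\varepsilon^k\rfloor$ steps of size $\varepsilon$. During these steps $|m_t|\le\varepsilon^k$, by Lemma~\ref{lem:step}. Hence
\[
D(m_t,b_t)=k^2(\mu b_t)^{k-1}+O(\varepsilon^k),
\]
and the main term is non-negative because $k-1$ is even. By \eqref{eq:bstep} and \eqref{eq:anti}, whatever the value of $b_t$, we have $|b_{t+1}|\ge c\varepsilon$ with conditional probability at least $c$. By Azuma's inequality, w.o.p. this happens at a constant fraction of the steps. Then \eqref{eq:q} gives $q_{n_1}\ge c'\varepsilon^{2k}$. The second phase is Lemma~\ref{lem:descent}, with $\rho=\varepsilon^{2k+1}$ and constant step $\bar\delta$. It takes $\tilde O(d)$ steps.

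\emph{Part 1, $k=4$.} First take $n_1=\lceil2L^5d/\varepsilon^2\rceil$ steps of size $\varepsilon$. The second phase is the constant schedule of Lemma~\ref{lem:descent} for $\rho=L^{-31}$.

By the proof of Theorem~\ref{thm:even}, with probability $1-o(1)$, $|q|$ exceeds $L^{-30}/2$ during the first phase. Since $a'>0$ on all of $\bR$, Proposition~\ref{prop:avg} can be applied from every starting time, by the Markov property and a union bound. So \eqref{eq:grow} prevents $|q|$ from returning to $L^{-31}$ during this phase.

If $|q|$ reaches $L^{-17}$ by time $n_1$, apply Lemma~\ref{lem:descent} from that moment with $\rho=L^{-17}$. This is allowed because $\varepsilon\le L^{-39}$. Otherwise apply it at time $n_1$ with $\rho=L^{-31}$. In both cases $|m_n|\to1$ in probability.
\end{proof}

\end{document}
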